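\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\E{{\mathbb E}}
\def\e{\epsilon}
\def\F{{\mathcal F}}
\def\V{{\mathcal V}}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\sign}{sign}

\title{The families of features that admit a learning rule\\ with a universally monotone error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when there is a universally consistent learning rule whose expected error, under every distribution, never increases as features are added. Such a rule exists over a family of binary features if and only if the family is a countable union of classes of finite Littlestone dimension. The rule can then be made deterministic, and monotone in the sample size as well. Over any other family, every consistent rule is sometimes harmed by extra features, even if they come with a sample enlarged from $n$ to $N(n)$ points, for an arbitrary function $N$. In particular, no consistent way of learning from interval partitions of the line is monotone under refinement.
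\end{abstract}

\section{Introduction}

Consider a binary classification problem in which the learner observes each point only through a set $S$ of features. Write $L^\ast(S)$ for the least error of a classifier based on these features, and $L(n,S)$ for the expected error of a given learning rule trained on $n$ labelled points. The rule is \emph{universally consistent} if $L(n,S)\to L^\ast(S)$ for every $S$ and every data distribution. The limit $L^\ast(S)$ can only decrease as $S$ grows. One would like the learner, too, never to suffer from more information:
\begin{equation}\label{eq:mono}
L(m,T)\le L(n,S)\quad\text{whenever } m\ge n \text{ and } T\supseteq S.
\end{equation}

For a fixed set of features, this is the property of being ``smart'' of Devroye, Gy\"orfi and Lugosi \cite[Sect.~6.8]{DGL}, who conjectured that it is incompatible with universal consistency. Pestov \cite{P} disproved the conjecture with a deterministic partitioning rule. Bousquet et al.\ \cite{BDKMMS} then showed that every classification rule has a randomized smart modification with a similar error.

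The failure of \eqref{eq:mono} for a fixed sample size is an older observation, the \emph{peaking phenomenon} of Hughes \cite{H} and Trunk \cite{T}; see the survey \cite{VL}. It disappears for a Bayesian learner when the error is averaged over the learner's own prior \cite{VC,WJ}, but this gives no guarantee under an individual distribution. Ignoring the new features is not a remedy either. A learner given $T$ has to do as well as it would with each subset of $T$, without being told which subset it is compared to.

The two questions meet in \cite{P}. The main obstacle there is that subdividing an interval can raise the error of the majority vote, however much the sample is enlarged. Pestov's rule gets around it, but it only has to improve on its own previous partition. Is there any consistent method for which a finer interval partition is never worse than a coarser one?

We show that there is none, and that the order structure of intervals is the only obstruction to \eqref{eq:mono}. Let the sets $S$ be drawn from a family $\F$ of binary features. If $\F$ is a countable union of classes of finite Littlestone dimension, then a deterministic universally consistent rule satisfies \eqref{eq:mono} under every distribution. If it is not, then no universally consistent rule, even a randomized one, satisfies $L(N(n),T)\le L(n,S)$ for all $n$, all $S\subsetneq T$ and all distributions, whatever the function $N$ (Theorem \ref{th:main}). When the convergence is required to be uniform, the criterion becomes the finiteness of the Littlestone dimension of $\F$ itself (Theorem \ref{th:uniform}). This is also the criterion for online learnability \cite{L} and for learnability under approximate differential privacy \cite{ALMM,BLM}.

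The reason intervals fail is seen near pure label noise. Let $X$ be uniform on $[0,1]$, and let the label $Y=\pm1$ have conditional mean $t\,u(X)$, where $\int u=0$. A rule's advantage over coin tossing is a polynomial in $t$. By Ramsey's theorem we may assume that the rule, given a very fine partition, reacts only to the order of the points. Each coefficient of the polynomial is then an integral of copies of $u$ against a \emph{continuous} kernel. Now push the signal $u$ towards the cut points of a coarser partition. The coarser learner sees no change. For the finer one, the contributions from the two sides of each cut cancel. So the finer learner can stay ahead only if its advantage vanishes at $t=0$ to a strictly lower order, and this cannot be repeated indefinitely.

The construction runs this argument backwards. Classes of bounded Littlestone dimension can be given a \emph{centre} and a bounded \emph{rank}, so that the centre of a growing class changes only when the rank goes up. While the centre stays put, we compare it with what is learned recursively from the hypotheses that contradict it at a few random points. The comparison is arranged to be monotone in the performance of every competitor. To pay for changes of centre, we weaken the learner at lower ranks, making its advantage vanish to a higher order. Finitely many orders suffice because the rank is bounded.

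Several ideas are borrowed. Absorbing errors in a term of high order, and acting only when the labels are diverse, come from \cite{P}. Choosing between a hypothesis and its negation, and gradually withdrawing an added noise, come from \cite{BDKMMS}. The centres rest on the irreducibility technique of Ghazi et al.\ \cite{GGKM1} and Lyu \cite{Ly}. Ramsey's theorem is used as in the lower bound of Alon et al.\ \cite{ALMM} for private learning; the argument that follows it is different.

Section \ref{s:rules} states the results. Sections \ref{s:gain}--\ref{s:class} prepare the construction, the key step being Lemma \ref{l:key}. The rule is defined in Section \ref{s:rule} and analysed in Sections \ref{s:mono} and \ref{s:cons}. Section \ref{s:order}, which depends only on Section \ref{s:rules}, proves the impossibility. Section \ref{s:remarks} discusses the limits of the results.

\section{Features and learning rules}\label{s:rules}

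Let $\Omega$ be a nonempty measurable space. Labels take the values $\pm1$. A \emph{feature}, or equally a \emph{classifier}, is a measurable map $\Omega\to\{\pm1\}$. Fix a family $\F$ of features. A \emph{view} is a finite or countable subset $S\subseteq\F$, possibly empty, and $\Sigma_S$ is the sigma-algebra it generates. A finite view divides $\Omega$ into finitely many \emph{cells}, the atoms of $\Sigma_S$.

A \emph{learning rule over $\F$} is a collection of maps
\[g_{n,S}\colon(\Omega\times\{\pm1\})^n\times\Omega\to[-1,1],\qquad n\ge1,\]
where $g_{n,S}$ is measurable when every copy of $\Omega$ carries $\Sigma_S$. Thus the rule knows which features it has, and sees only their values. The number $g_{n,S}$ is the mean of the predicted label, so randomization is allowed. The rule is \emph{deterministic} if it only takes the values $\pm1$.

Let $D_n$ be an i.i.d.\ sample from a distribution on $\Omega\times\{\pm1\}$, and let $(X,Y)$ be an independent point with the same law. It is convenient to replace the expected error by the \emph{gain}
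\[\Gamma(n,S)=\E\,[Yg_{n,S}(D_n,X)]=1-2L(n,S).\]
For finite $S$, it depends on the distribution only through the joint law of $Y$ and the cell of $X$. We put $\Gamma^\ast(S)=1-2L^\ast(S)$, where $L^\ast(S)$ is the infimum of the errors of $\Sigma_S$-measurable classifiers.

The \emph{Littlestone dimension} of a class $V$ of classifiers \cite{L} is defined recursively. The empty class has dimension $-1$, and other classes have dimension at least $0$. For $e\ge0$, we have $\Ldim V\ge e+1$ if for some $x$ both classes $\{h\in V\colon h(x)=1\}$ and $\{h\in V\colon h(x)=-1\}$ have dimension at least $e$. Equivalently, $\Ldim V$ is the supremum of the depths of complete binary trees of point queries all of whose branches are realized in $V$.

A \emph{ladder} of length $m$ in $V$ consists of points $x_1,\dots,x_m$ and members $f_1,\dots,f_m$ of $V$ such that $f_j(x_i)=1$ exactly when $i\ge j$. We use two known facts.

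\begin{enumerate}
\item[(F1)] A class has finite Littlestone dimension if and only if its ladders have bounded length (Shelah, Hodges; see \cite{ALMM}). In particular, this property is preserved by finite unions.
\item[(F2)] If $\Ldim V<\infty$ and $G\colon\{\pm1\}^k\to\{\pm1\}$, then $\{G(f_1,\dots,f_k)\colon f_i\in V\}$ has finite Littlestone dimension \cite{ABMS,GGKM2}.
\end{enumerate}

\begin{theorem}\label{th:main}
The following conditions on a family $\F$ of features are equivalent.
\begin{enumerate}
\item[(1)] $\F$ is a countable union of classes of finite Littlestone dimension.
\item[(2)] Some deterministic universally consistent rule over $\F$ satisfies \eqref{eq:mono} under every distribution.
\item[(3)] There are a function $N\colon\N\to\N$ and a rule, defined and universally consistent on the finite views, such that under every distribution
\begin{equation}\label{eq:lag}
L(N(n),T)\le L(n,S)\quad\text{for all $n$ and all finite views }S\subsetneq T.
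\end{equation}
\end{enumerate}
\end{theorem}

Call a rule \emph{uniformly consistent} if, for each $k$, the convergence $L(n,S)\to L^\ast(S)$ is uniform over all distributions and all views with at most $k$ features.

\begin{theorem}\label{th:uniform}
A uniformly consistent rule as in (2) exists if and only if $\Ldim\F<\infty$. The same is true of (3).
\end{theorem}

Here are three examples. First, take the threshold features on $\R$, equal to $1$ on $[a,\infty)$ and to $-1$ elsewhere. Their finite views are the interval partitions. Any $m$ thresholds form a ladder, so a class of thresholds has finite dimension only if it is finite.

\begin{corollary}
Let $E\subseteq\R$. The interval partitions with cut points in $E$ admit a universally consistent rule satisfying \eqref{eq:lag}, for some $N$, if and only if $E$ is countable.
\end{corollary}

Cutting the circle at a point shows that the partitions into arcs used in \cite{P} admit no such rule.

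Second, every countable family satisfies (1). A countable generating family of a standard Borel space gives back Pestov's theorem. The rational thresholds of the coordinates of $\R^{\N}$ give a deterministic rule that is universally consistent on every set of coordinates and is harmed neither by another example nor by another coordinate.

Third, the uncountable family of all tests ``$p(x)=0$'', with $p$ a real polynomial on $\R^k$, satisfies (1). Indeed, in a ladder $p_j$ vanishes at $x_j,\dots,x_m$ but not at $x_{j-1}$. So $p_2,\dots,p_m$ are linearly independent, and a bound on the degree bounds the length. The tests ``$p(x)\ge0$'' do not satisfy (1), since they include all thresholds of a coordinate.

\section{Operations on the gain}\label{s:gain}

A \emph{procedure of size $(m,s)$} is a measurable map
\[A\colon(\Omega\times\{\pm1\})^m\times\{1,\dots,s\}\times\Omega\to\{\pm1\}.\]
The middle argument is a uniformly distributed \emph{seed}. The gain $\gamma(A)$ is the expectation of $Y\cdot A(D_m,\text{seed},X)$. A classifier is a procedure of size $(0,1)$.

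We may always increase $m$, replace $s$ by a multiple, and merge independent seeds into one. Data and seeds are called \emph{fresh} if they occupy fixed positions of the input that are used for nothing else. A \emph{trial} of $A$ consists in running $A$ on fresh data at a fresh point, and multiplying the output by that point's label. The result is a random sign with mean $\gamma(A)$.

Call a polynomial $F(t_1,\dots,t_k)$ \emph{contractive} if it has rational coefficients, $F(0)=0$, and $\sum_i|\partial_iF|<1$ on $[-1,1]^k$. The next lemma is a simple Bernoulli factory in the sense of \cite{KO}.

\begin{lemma}\label{l:factory}
Let $F$ be contractive. Any procedures $A_1,\dots,A_k$ can be combined into a procedure $F[A_1,\dots,A_k]$ whose gain under every distribution is $F(\gamma(A_1),\dots,\gamma(A_k))$. The scheme of combination depends only on $F$ and on the sizes of the $A_i$. It accesses the points only through finitely many calls to the $A_i$.
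\end{lemma}

\begin{proof}
Put $q_i(t)=\int_0^1(\partial_iF)(vt)\,dv$. These are rational polynomials with $F=\sum_it_iq_i$ and $\max\sum_i|q_i|<1$ on the cube.

Make $m$ trials of each $A_j$. In every monomial of $q_i$, replace $t_j^a$ by the average of the products of $a$ distinct trials of $A_j$. This gives an unbiased estimate $\hat q_i$ of $q_i(\gamma(A_1),\dots,\gamma(A_k))$, taking finitely many rational values. Each such average is within $a^2/m$ of the $a$-th power of the mean of the trials. Hence, for large $m$, we have $\sum_i|\hat q_i|\le1$ for all outcomes.

With probability $|\hat q_i|$, return $\sign\hat q_i$ times the output of a fresh run of $A_i$. With the remaining probability, toss a fair coin. The gain is $\E\sum_i\hat q_i\gamma(A_i)$, as required.
\end{proof}

We need two kinds of contractive polynomials. The first selects an almost best procedure.

\begin{lemma}\label{l:max}
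Let $k\ge2$ and $0<\e<1$. There are a contractive $F$, increasing in each variable on $[-1,1]^k$, and $b\in(0,1)$, such that for $t\in[0,1]^k$ and $t^\ast=\max_it_i$,
\[\max\{t^\ast-\e,\ bt^\ast,\ (1-\e)t_1\}\le F(t)\le t^\ast.\]
\end{lemma}

\begin{proof}
Take positive weights $w_i$ of sum $1$ with $w_1=1-\e/4$, and let
\[F_0(t)=\frac{1-\e/4}{\theta}\log\sum_iw_ie^{\theta t_i}.\]
Then $F_0(0)=0$, and the partial derivatives are positive with sum $1-\e/4<1$. For $t_1\ge0$ we have $\partial_1F_0(t_1,0,\dots,0)\ge(1-\e/4)^2>1-\e$. For large $\theta$, also $F_0>t^\ast-\e$ on $[0,1]^k$.

These strict inequalities persist for a rational polynomial $F$ with $F(0)=0$ that is close enough to $F_0$ in $C^1([-1,1]^k)$. Let $b$ be the least value of its partial derivatives on the cube. Monotonicity and integration along a coordinate axis give $F(t)\ge bt^\ast$ and $F(t)\ge(1-\e)t_1$. Contractivity gives $F(t)\le t^\ast$.
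\end{proof}

The second weakens a procedure by a prescribed amount.

\begin{lemma}\label{l:damp}
Let $0<\e<1/4$, $0<c\le1/2$, and let $K\ge1$ be an integer. There are an increasing contractive polynomial $\phi$, a number $c'>0$ and an integer $K'\ge1$ such that on $[0,1]$
\[\max\{t-4\e,\ c't^{K'}\}\le\phi(t)\le\max\{t-\e,\ ct^K\}.\]
\end{lemma}

\begin{proof}
Choose a continuous $v_0$ on $[-1,1]$ that vanishes on $[-1,2\e]$ and satisfies $t^{2K}v_0(t)^2\le1-\e/2$, with equality on $[3\e,1]$. Define $\phi$ by $\phi(0)=0$ and $\phi'(t)=t^{2K}v(t)^2$, where $v$ is a rational polynomial uniformly close to $v_0$. We can ensure that $0\le\phi'<1$ on $[-1,1]$, that $\phi'\ge1-\e$ on $[3\e,1]$, and that $v^2\le c$ on $[0,2\e]$.

Then $\phi(t)\le ct^K$ on $[0,2\e]$. In particular $\phi(2\e)\le\e$, so $\phi(t)\le t-\e$ on $[2\e,1]$. Also $\phi(t)\ge(1-\e)(t-3\e)\ge t-4\e$. Finally, the polynomial $\phi$ is positive on $(0,1]$, so it is bounded below by some $c't^{K'}$, where $K'$ is its order of vanishing at $0$.
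\end{proof}

\begin{lemma}\label{l:vote}
For a classifier $h$ and odd $m$, let $h^{(m)}$ be the procedure that multiplies $h$ by the majority vote of $m$ trials of $h$. For every $\e>0$ there is $m$ such that, for all $h$ and all distributions,
\[\max\{|\gamma(h)|-\e,\ \gamma(h)^2\}\le\gamma(h^{(m)})\le|\gamma(h)|.\]
\end{lemma}

\begin{proof}
The gain of $h^{(m)}$ equals that of the majority vote in a one-point domain whose label has mean $\gamma(h)$. It is $\gamma(h)^2$ for $m=1$. By \cite[Sect.~3]{P}, it is nondecreasing along odd $m$ and converges uniformly to $|\gamma(h)|$.
\end{proof}

\section{Centres and ranks}\label{s:centres}

Fix $d\ge1$. For a finite class $V$ of classifiers, a function $f\colon\Omega\to\{\pm1\}$ and a set $Z\subseteq\Omega$, write
\[V[f,Z]=\{h\in V\colon h=f\text{ on }Z\}.\]
The \emph{$d$-closure} $\bar V$ consists of all $f$ with $V[f,Z]\ne\emptyset$ whenever $|Z|\le d+1$. (Such extensions are familiar from query learning; cf.\ \cite{CF}.) It is increasing in $V$.

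The classes $V$ and $\bar V$ have the same restrictions to sets of at most $d+1$ points. Consequently, taking the closure again adds nothing, and $\Ldim V\le d$ implies $\Ldim\bar V\le d$. Two-point sets $Z$ show that each $f\in\bar V$ is constant on the cells of $V$. Thus $\bar V$ is finite, and $\Sigma_{\bar V}=\Sigma_V$.

Let $\V_d$ be the family of finite classes with $V=\bar V$ and $\Ldim V\le d$. If $V\in\V_d$, then $\{h\in V\colon h(x)=y\}\in\V_d$ for all $x$ and $y$.

\begin{lemma}\label{l:centre}
There are a bounded function $\rho\colon\V_d\to\{0,1,2,\dots\}$, vanishing exactly at the empty class, and a choice of $h_V\in V$ for each nonempty $V\in\V_d$, with the following property. If $\emptyset\ne V\subseteq W$, then $\rho(V)\le\rho(W)$, and equality implies $h_V=h_W$.
\end{lemma}

\begin{proof}
We adapt the decomposition argument of \cite{GGKM1,Ly}. For $0\le e\le d$, put $k_e=2^{d-e}(d+1)$, so that $k_e>\sum_{j>e}k_j$. Define
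\[C_e(V)=\{f\colon\ \Ldim V[f,Z]\ge e\text{ whenever }|Z|\le k_e\}.\]
These sets increase with $V$. They lie in $\bar V=V$, and $C_0(V)=V$. For nonempty $V$, let $e=e(V)$ be the largest index with $C_e(V)\ne\emptyset$, and write $C(V)=C_e(V)$.

We claim that $|C(V)|\le2^{k_0}$. It is enough to identify an unknown $f\in C(V)$ by adaptively querying fewer than $k_e$ of its values. Let $Z$ be the set queried so far, and let $U=V[f,Z]$.

Suppose that $j=\Ldim U>e$. By the definition of the dimension, there is a function $s$ such that $\Ldim\{h\in U\colon h(x)\ne s(x)\}<j$ for every $x$. Since $C_j(V)=\emptyset$, there is a set $Z'$ of at most $k_j$ points with $\Ldim V[s,Z']<j$. Query $Z'$. Whether or not $f$ agrees with $s$ on $Z'$, the dimension of $U$ drops.

After at most $\sum_{j>e}k_j<k_e$ queries we therefore have $\Ldim U\le e$. Suppose $f,f'\in C(V)$ gave the same answers but differ at some $x$. Then $V[f,Z\cup\{x\}]$ and $V[f',Z\cup\{x\}]$ both have dimension at least $e$, which forces $\Ldim U\ge e+1$. This contradiction proves the claim.

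Set $\rho(V)=2^{k_0}e(V)+|C(V)|$. Let $h_V$ be the least element of $C(V)$ in a fixed linear order of all classifiers. If $V\subseteq W$, then either $e(V)<e(W)$, and so $\rho(V)<\rho(W)$, or else $e(V)=e(W)$ and $C(V)\subseteq C(W)$. In the second case $\rho(V)\le\rho(W)$, with equality only if $C(V)=C(W)$.
\end{proof}

We call $\rho(V)$ the \emph{rank} and $h_V$ the \emph{centre} of $V$. For $x\in\Omega$, put
\[V^x=\{h\in V\colon h(x)\ne h_V(x)\}\in\V_d.\]
This class does not contain $h_V$, so $\rho(V^x)<\rho(V)$.

\section{Learning a growing class}\label{s:class}

Given a distribution, put $\beta(V)=\max_{h\in V}|\gamma(h)|$, and $\beta(\emptyset)=0$. The next lemma approximates this quantity by a gain that is exactly monotone in $V$.

\begin{lemma}\label{l:key}
For every $d\ge1$ and $\e>0$ there are procedures $A_V$, $V\in\V_d$, all of one size, a number $c\in(0,1]$ and an integer $K\ge1$, such that:
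\begin{enumerate}
\item[(a)] $A_V$ is $\Sigma_V$-measurable in the points;
\item[(b)] under every distribution, $V\subseteq W$ implies $\gamma(A_V)\le\gamma(A_W)$;
\item[(c)] under every distribution, $\max\{\beta(V)-\e,\ c\beta(V)^K\}\le\gamma(A_V)\le\beta(V)$;
\item[(d)] along any sequence $V_1\subseteq V_2\subseteq\cdots$, the output of $A_{V_i}$ on each fixed input is eventually constant.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove by induction on $j$ that the statement holds, for every $\e$, for the classes of rank at most $j$. For $j=0$, let $A_\emptyset$ toss a coin.

Suppose the $A_V$ are given up to rank $j$, with parameters $\e<1/16$, $c$ and $K$. We construct procedures $A'_V$ up to rank $j+1$, with $17\e$ in place of $\e$. This is enough, since $\e$ can be taken arbitrarily small.

\emph{The new rank.} Choose $\ell$ with $(1-\e)^\ell\le\e$. Take $m$ from Lemma \ref{l:vote}, and take $F$ and $b$ from Lemma \ref{l:max} with $\ell+1$ variables. For $\rho(V)=j+1$, the procedure $A'_V$ reads $\ell$ sample points $X_1,\dots,X_\ell$, and then runs, on fresh data,
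\[F\big[h_V^{(m)},A_{V^{X_1}},\dots,A_{V^{X_\ell}}\big].\]
By Lemma \ref{l:factory},
\begin{equation}\label{eq:rec}
\gamma(A'_V)=\E\,F\big(\gamma(h_V^{(m)}),\gamma(A_{V^{X_1}}),\dots,\gamma(A_{V^{X_\ell}})\big).
\end{equation}
If $V\subseteq W$ both have rank $j+1$, then $h_V=h_W$, and so $V^x\subseteq W^x$ for every $x$. As $F$ is increasing, (b) holds for this pair.

Write $\beta=\beta(V)$, and let $\xi$ be the largest argument of $F$ in \eqref{eq:rec}. All the arguments lie in $[0,\beta]$, so $\gamma(A'_V)\le\beta$. Choose $f\in V$ with $|\gamma(f)|=\beta$, and put $\delta=P[f(X)\ne h_V(X)]$. Then $|\gamma(h_V)|\ge\beta-2\delta$. Moreover, each $V^{X_i}$ independently contains $f$ with probability $\delta$, and in that event $\beta(V^{X_i})=\beta$.

If $\delta\le\e$, then $\xi\ge\beta-3\e$. Otherwise, $\xi\ge\beta-\e$ with probability at least $1-\e$. In both cases $\E\xi\ge\beta-3\e$.

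If $\delta\le\beta/4$, then $\xi\ge\beta^2/4$. Otherwise, $\xi\ge c\beta^K$ with probability at least $\beta/4$. In both cases $\E\xi\ge c\beta^{K+1}/4$.

Lemma \ref{l:max} now gives
\begin{equation}\label{eq:lambda}
\gamma(A'_V)\ge\lambda(\beta(V)),\quad\text{where }\lambda(t)=\max\{t-4\e,\ (bc/4)\,t^{K+1}\}.
\end{equation}

\emph{The old ranks.} Lemma \ref{l:damp} provides an increasing contractive $\phi$ with
\[\max\{t-16\e,\ c't^{K'}\}\le\phi(t)\le\lambda(t)\le t\quad\text{on }[0,1].\]
For $\rho(V)\le j$, put $A'_V=\phi[A_V]$. Property (b) is preserved among these classes. Together with \eqref{eq:lambda}, the bounds on $\phi$ give (c) up to rank $j+1$, with $17\e$ and new constants. If $V\subseteq W$ and $\rho(V)\le j<\rho(W)$, then
\[\gamma(A'_V)=\phi(\gamma(A_V))\le\lambda(\beta(V))\le\lambda(\beta(W))\le\gamma(A'_W).\]
This completes (b).

The two constructions can be padded to a common size. Property (a) holds because $V^x\subseteq V$ depends only on the cell of $x$. For (d), note that the rank of $V_i$ is eventually constant. If it ends at $j+1$, the centre is eventually constant too, and from then on $V_i^x$ increases with $i$ for every $x$. In either case the induction hypothesis applies to each of the finitely many calls made on a given input.
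\end{proof}

\section{The learning rule}\label{s:rule}

Assume condition (1) of Theorem \ref{th:main}. By (F1), we can write $\F$ as an increasing union of classes $\F_k$ of finite Littlestone dimension. If $\Ldim\F<\infty$, take $\F_k=\F$. Put $\e_k=2^{-k-1}/k$.

Let $H_k(S)$ consist of all Boolean functions of at most $k$ members of $S\cap\F_k$, constants included. By (F1) and (F2), there is $d_k\ge1$ with $\Ldim H_k(\F)\le d_k$. For finite $S$, let $A_{k,S}$ be the procedure that Lemma \ref{l:key}, with parameters $d_k$ and $\e_k$, assigns to the $d_k$-closure of $H_k(S)$. It is $\Sigma_S$-measurable. Its gain is nonnegative and nondecreasing in $S$, and
\begin{equation}\label{eq:approx}
\gamma(A_{k,S})\ge\Gamma^\ast(S)-\e_k\quad\text{if }S\subseteq\F_k\text{ and }|S|\le k.
\end{equation}

We link these procedures as follows. Let $F_k$ be the polynomial of Lemma \ref{l:max} in two variables, with parameter $\e_k$.
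\begin{enumerate}
\item $B_{0,S}$ returns the majority vote of three labels.
\item For $k\ge1$, $B_{k,S}$ inspects $k$ fresh pairs of labels. If the labels in some pair differ, it runs $F_k[B_{k-1,S},A_{k,S}]$. Otherwise it runs $B_{k-1,S}$.
\item $\tilde B_{k,S}$ inspects one fresh pair of labels. If they differ, then with probability $2^{-k-1}$ it returns a coin toss. In all other cases it runs $B_{k,S}$.
\end{enumerate}
The size $(m_k,s_k)$ of $\tilde B_{k,S}$ does not depend on $S$, and $s_k\ge2$.

The seeds will be extracted from the labels, which look the same in every view. We use a variant of von Neumann's device \cite{vN}. Set the first sample point aside, and divide the rest into consecutive \emph{blocks}. The $k$-th block consists of $a_k$ groups of $s_k$ points each, followed by $m_k$ \emph{working points}. A group is \emph{usable} if exactly one of its labels is $+1$, and a block is usable if one of its groups is.

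Let $w$ be the probability that two independent labels differ. If $w\ge1/k$, each label has probability at least $1/(2k)$. So we can choose $a_k$ such that the $k$-th block is usable with probability at least $1-1/k$ whenever $w\ge1/k$.

For a finite view $S$, the rule $g_{n,S}$ is the following.

\begin{quote}
\hrule\medskip
$J_n\leftarrow$ the index of the last usable block lying within the first $n$ points, or $0$ if there is none\\
\textbf{if} $J_n=0$ \textbf{return} the first label\\
seed $\leftarrow$ the position of $+1$ in the first usable group of block $J_n$\\
\textbf{return} the prediction of $\tilde B_{J_n,S}$, run with this seed on the working points of block $J_n$
\medskip\hrule
\end{quote}

For an infinite view $S$, fix an enumeration, let $S_i$ consist of its first $i$ features, and put $g_{n,S}=\lim_ig_{n,S_i}$. The limit exists at every input by Lemma \ref{l:key}(d). The resulting rule is deterministic, and $g_{n,S}$ is $\Sigma_S$-measurable.

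\section{Monotonicity of the expected error}\label{s:mono}

Fix a distribution, and first let $S$ be finite. Write $\Lambda_k=\gamma(B_{k,S})$, and $G_k=\gamma(\tilde B_{k,S})$ for $k\ge1$. Let $G_0=(\E Y)^2=1-2w$ be the gain from returning the first label. A direct calculation gives $\Lambda_0=(1+w)G_0$. With $r_k=1-(1-w)^k\le kw$, we have for $k\ge1$
\begin{equation}\label{eq:stages}
\Lambda_k=(1-r_k)\Lambda_{k-1}+r_kF_k\big(\Lambda_{k-1},\gamma(A_{k,S})\big),\qquad G_k=(1-2^{-k-1}w)\Lambda_k.
\end{equation}
By induction, these quantities are nonnegative and nondecreasing in $S$.

Since $F_k(t_1,t_2)\ge(1-\e_k)t_1$, we get $\Lambda_k\ge(1-2^{-k-1}w)\Lambda_{k-1}$, and therefore
\[G_k\ge(1-2^{-k}w)\Lambda_{k-1}.\]
For $k\ge2$, the right side is $G_{k-1}$. For $k=1$, it is $(1-w/2)(1+w)G_0\ge G_0$. So $G_k$ is nondecreasing in $k$ as well.

The variable $J_n$ depends only on which groups are usable. Given this information, the seed is uniform, because the labels within a group are exchangeable. The working points and the first point are independent of all the groups. Hence
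\begin{equation}\label{eq:mix}
\Gamma(n,S)=\E\,G_{J_n}.
\end{equation}
As $J_n$ is nondecreasing in $n$ and does not depend on $S$, this proves \eqref{eq:mono} for finite views.

For infinite $S$, dominated convergence gives $\Gamma(n,S)=\lim_i\Gamma(n,S_i)$. Every finite subset of $S$ lies in some $S_i$. Thus, for all views,
\begin{equation}\label{eq:sup}
\Gamma(n,S)=\sup\{\Gamma(n,S')\colon S'\subseteq S\text{ finite}\},
\end{equation}
and \eqref{eq:mono} follows in general.

\section{Universal consistency}\label{s:cons}

Let $S\subseteq\F_k$ with $|S|\le k$, and let the first $n$ points include the whole $k$-th block. From \eqref{eq:approx}, \eqref{eq:stages} and $F_k(t_1,t_2)\ge t_2-\e_k$ we obtain
\[G_k\ge\Gamma^\ast(S)-(1-w)^k-2^{1-k}.\]
If $w\ge k^{-1/2}$, then $J_n\ge k$ with probability at least $1-1/k$, and \eqref{eq:mix} gives
\[\Gamma(n,S)\ge\Gamma^\ast(S)-e^{-\sqrt k}-2^{1-k}-1/k.\]
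If $w<k^{-1/2}$, then $\Gamma(n,S)\ge G_0\ge1-2k^{-1/2}$.

Every finite view satisfies the assumptions for all large $k$, and always $\Gamma(n,S)\le\Gamma^\ast(S)\le1$. So the rule is universally consistent on finite views. When $\F_k=\F$, the same bounds show that it is uniformly consistent.

For infinite $S$, \eqref{eq:sup} gives $\lim_n\Gamma(n,S)\ge\Gamma^\ast(S_i)$ for each $i$. Every set in $\Sigma_S$ is approximated in measure by sets of the algebra $\bigcup_i\Sigma_{S_i}$, so $\Gamma^\ast(S_i)\to\Gamma^\ast(S)$.

This proves (1)$\Rightarrow$(2) in Theorem \ref{th:main}. The implication (2)$\Rightarrow$(3) holds with $N(n)=n$. The sufficiency in Theorem \ref{th:uniform} is proved as well.

\section{Ordered features}\label{s:order}

Fix a rule and a function $N$ satisfying \eqref{eq:lag} under every distribution. Say that a feature $f$ is \emph{learned at time $n$} if $\Gamma(n,\{f\})\ge1/2$ whenever $Y=f(X)$ and $\E Y=0$. These conditions determine the law of $(f(X),Y)$, and hence the gain. So a universally consistent rule learns each feature at some time, and a uniformly consistent rule learns all of them at one time. By (F1), both theorems will follow from the next statement.

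\begin{lemma}\label{l:bounded}
For each $n_0$, the ladders among the features learned at time $n_0$ have bounded length.
\end{lemma}

Suppose, to the contrary, that they are arbitrarily long. Put
\[n_i=N(n_{i-1}),\qquad r_i=n_i+1,\qquad\ell=r_1+1.\]

An \emph{order kernel} of degree $r$ is a function $H\colon([0,1]\times\{\pm1\})^r\to[-1,1]$ that depends only on the labels and on the relative order of the points, ties included. For fixed $r$, these kernels form a finite-dimensional compact cube. An \emph{order functional} of degree $r$ is a map $\Phi(P)=\int H\,dP^{\otimes r}$ on the distributions on $[0,1]\times\{\pm1\}$. For $q\colon[0,1]\to[0,1]$, we write $qP$ for the law of $(q(X),Y)$ under $P$.

\begin{lemma}\label{l:ramsey}
Under the above supposition, there are order functionals $\Phi_1,\dots,\Phi_\ell$, of degrees $r_1,\dots,r_\ell$, such that for every finitely supported $P$:
\begin{enumerate}
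\item[(a)] $\Phi_i(P)=0$ if $\E[Y\mid X]=0$;
\item[(b)] $\Phi_i(P)\ge0$ if $\E Y=0$;
\item[(c)] $\Phi_i(P)\ge1/2$ if $\E Y=0$ and the points labelled $-1$ lie strictly to the left of those labelled $+1$;
\item[(d)] $\Phi_i(qP)\le\Phi_{i+1}(P)$ for $i<\ell$ and every nondecreasing $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an integer $M\ge\max_ir_i$. We find functionals satisfying (a)--(d) up to an error of $2/M$, for all $P$ under which $X$ takes at most $M$ values. A limit of their kernels along a subsequence of $M\to\infty$ then gives the result.

Take a long ladder $(x_j,f_j)$ of features learned at time $n_0$, and identify $x_j$ with its index $j$. For a finite view $S$, the gain $\Gamma(n_i,S)$ is the expectation of a function of $r_i$ labelled points, namely the last label times the prediction for it. Colour each $r_i$-element set of indices by the table of values of this function, rounded to multiples of $1/M$, on all labelled $r_i$-tuples from the set. Repetitions are allowed, and the points are referred to by their ranks in the set. The number of colours is bounded in terms of $r_i$ and $M$ alone.

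By Ramsey's theorem, any sufficiently large set of indices has a monochromatic subset of a prescribed size, and how large it must be does not depend on $S$. Discard the $r_i$ largest elements of this subset. The points of any tuple from the remainder can be completed to an $r_i$-element set by discarded elements, without changing their ranks. So, on the remainder, our function is within $1/M$ of an order kernel. Call such a remainder \emph{homogeneous} for $(n_i,S)$.

We now choose sets of indices
\[J_\ell\supseteq I_\ell\supseteq J_{\ell-1}\supseteq\cdots\supseteq J_1\supseteq I_1.\]
Let $J_\ell$ be the whole ladder. Given $J_i$, put $S_i=\{f_j\colon j\in J_i\}$. Let $I_i\subseteq J_i$ be homogeneous for $(n_i,S_i)$, of size divisible by $M$, and let $\Phi_i$ be the corresponding order functional. Cut $I_i$ into runs of $M$ consecutive elements, and let $J_{i-1}$ consist of the first elements of the runs. A long enough ladder ensures that $|I_1|\ge M$. Then $|S_1|\ge2$ and $S_1\subsetneq\cdots\subsetneq S_\ell$.

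If $P$ is copied onto $I_i$ with the order preserved, then $\Phi_i(P)$ is within $1/M$ of $\Gamma(n_i,S_i)$ under the copy. In case (a), this gain is zero. In case (b), it is at least $\Gamma(n_{i-1},\emptyset)=0$, by \eqref{eq:lag}. In case (c), copy $P$ onto $I_1$, and let $j$ be the first index labelled $+1$. Then $Y=f_j(X)$, and
\[\Gamma(n_i,S_i)\ge\cdots\ge\Gamma(n_1,S_1)\ge\Gamma(n_0,\{f_j\})\ge1/2.\]

For (d), copy the values of $q(X)$, in order, to indices $j_1<j_2<\cdots$ of $I_i$. Copy the values of $X$ lying over the $a$-th value of $q(X)$, in order, into the run of $I_{i+1}$ that begins at $j_a$. This gives a copy of $qP$ on $I_i$ and a copy of $P$ on $I_{i+1}$. The features in $S_i$ are constant on every run of $I_{i+1}$, so $\Gamma(n_i,S_i)$ is the same under both copies. Apply \eqref{eq:lag} to the second one.
\end{proof}

For a Borel function $u\colon[0,1]\to[-1,1]$, let $P_u$ be the distribution with $X$ uniform and $\E[Y\mid X]=u(X)$. Put $q_M(x)=\lfloor Mx\rfloor/M$. The probability that $q_M$ merges two of $r$ uniform points tends to zero as $M\to\infty$. Hence, for every order functional,
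\begin{equation}\label{eq:limit}
\Phi(q_MP_u)\to\Phi(P_u).
\end{equation}
Apply (b) and (d) with $P=q_{MM'}P_u$ and $q=q_M$, and let $M'\to\infty$. Since $q_M\circ q_{MM'}=q_M$, we get
\begin{equation}\label{eq:squeeze}
0\le\Phi_i(q_MP_u)\le\Phi_{i+1}(P_u)\quad\text{whenever }\textstyle\int u=0.
\end{equation}

\begin{lemma}\label{l:expand}
An order functional of degree $r$ has an expansion
\[\Phi(P_u)=\sum_{k=0}^rQ_k(u),\qquad Q_k(u)=\int_{[0,1]^k}K_k(x_1,\dots,x_k)\,u(x_1)\cdots u(x_k)\,dx,\]
in which every $K_k$ is continuous.
\end{lemma}

\begin{proof}
Let $X_{(1)}<\cdots<X_{(r)}$ be the sorted points, and $Y_{(j)}$ their labels. Averaged over the permutations of its arguments, the kernel is almost surely a function of these labels only. Write it as $\sum_Jc_J\prod_{j\in J}Y_{(j)}$, over the subsets $J\subseteq\{1,\dots,r\}$. Then
\[\Phi(P_u)=\sum_Jc_J\,\E\prod_{j\in J}u(X_{(j)}).\]
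The joint density of any $k$ uniform order statistics is a polynomial on the simplex $x_1<\cdots<x_k$. Its symmetric extension to the cube is continuous, because sorting is a continuous map.
\end{proof}

The integrals $Q_k(u)$ make sense for all bounded $u$. Let $\mathcal U$ be the space of bounded Borel functions on $[0,1]$ with integral zero. The next lemma hides a signal from every $Q_k$ without altering it at a given resolution.

\begin{lemma}\label{l:hide}
Let $u\in\mathcal U$ and $M\ge2$. There are $u_\delta\in\mathcal U$, for $0<\delta<1/(2M)$, having the same integral as $u$ over each interval $[j/M,(j+1)/M]$, and such that $Q_k(u_\delta)\to0$ as $\delta\to0$, for every $k\ge1$ and every continuous kernel $K_k$.
\end{lemma}

\begin{proof}
Let $U(x)=\int_0^xu$, so that $U(0)=U(1)=0$. Put
\[U_\delta(x)=\sum_{j=1}^{M-1}U(j/M)\max\{0,\ 1-|x-j/M|/\delta\},\qquad u_\delta=U_\delta'.\]
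The functions $U_\delta$ and $U$ agree at all points $j/M$, which gives the equality of the integrals. The norm $\|u_\delta\|_1$ does not depend on $\delta$, while $\|U_\delta\|_1\to0$.

For a polynomial $p$, we have $\int pu_\delta=-\int p'U_\delta\to0$. This proves the claim for monomial kernels, hence for polynomial ones. The general case follows by uniform approximation, since $\|u_\delta\|_1$ is bounded.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:bounded}]
Let $Q_{i,k}$ be the terms in the expansion of $\Phi_i$. By \eqref{eq:limit} and Lemma \ref{l:ramsey}(a), $Q_{i,0}=0$. By \eqref{eq:limit} along even $M$ and Lemma \ref{l:ramsey}(c), $\Phi_i(P_u)\ge1/2$ for $u(x)=\sign(x-1/2)$. So there is a least $k_i$ for which $Q_{i,k_i}$ does not vanish identically on $\mathcal U$, and $1\le k_i\le r_i$.

We claim that $k_{i+1}<k_i$. Suppose instead that $k_{i+1}\ge k$, where $k=k_i$. Choose $u\in\mathcal U$ with $|u|\le1$ and $Q_{i,k}(u)\ne0$. For each $M$, the function
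\[p_M(t)=\Phi_i(q_MP_{tu}),\qquad 0\le t\le1,\]
is a polynomial of degree at most $r_i$.

Take $u_\delta$ from Lemma \ref{l:hide}. For fixed $\delta$ and small $t>0$, the distribution $P_{tu_\delta}$ is defined, and $q_MP_{tu_\delta}=q_MP_{tu}$. By \eqref{eq:squeeze},
\[0\le p_M(t)\le\Phi_{i+1}(P_{tu_\delta})=t^kQ_{i+1,k}(u_\delta)+O(t^{k+1}).\]
Divide by $t^k$, let $t\downarrow0$, and then let $\delta\to0$. We find that $p_M(t)=o(t^k)$, so the coefficient of $t^k$ in $p_M$ is zero.

By \eqref{eq:limit}, $p_M(t)\to\sum_jt^jQ_{i,j}(u)$ on $[0,1]$ as $M\to\infty$. The degrees are bounded, so the coefficients converge too. Therefore $Q_{i,k}(u)=0$, contrary to the choice of $u$. The claim is proved.

We now have $r_1\ge k_1>k_2>\cdots>k_\ell\ge1$ with $\ell=r_1+1$, which is impossible.
\end{proof}

This completes the proofs of Theorems \ref{th:main} and \ref{th:uniform}.

\section{Concluding remarks}\label{s:remarks}

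Like the conjecture in \cite{DGL}, the impossibility concerns exact monotonicity. If $\F$ has finite VC dimension, one can minimize the empirical error over the Boolean functions of $k(n)$ features of $S$, with $k(n)$ growing slowly. By uniform convergence, this consistent rule is monotone in the finite view $S$ up to an additive term tending to zero. The thresholds show that this term cannot always be removed. For the sample size it always can, by \cite{P,BDKMMS}.

Our rule is an existence result. The sample sizes produced by Lemma \ref{l:key} are enormous, and no efficient way of finding the centres is claimed. It would be interesting to know the true cost. For instance, how many examples does a rule need in order to learn each of $m$ thresholds, if its error is to be monotone over all $2^m$ views? The proof of Lemma \ref{l:bounded} shows that the number tends to infinity with $m$, but it gives only a bound of Ramsey type.

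\end{document}
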